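# A Dichotomy for Performance Metric Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which families of performance metrics can be learned from a few pairwise comparisons of classifiers? We answer this question for every compact semialgebraic family of continuous metrics without flat regions, with any number of classes. Either a family with $p$ parameters can be elicited to accuracy $\epsilon$ with $O(\log^{p+1}(1/\epsilon))$ comparisons, even under polynomially small feedback noise, or every procedure needs $\epsilon^{-\Omega(1)}$ comparisons. The second case occurs exactly when the family contains curves of metrics along which every comparison is nearly unanimous. An algorithm can decide the case from the formula defining the family. The same dichotomy holds for active learning of semialgebraic classifiers under the uniform distribution.

## 1 Introduction

A practitioner who cannot write down her performance metric can often still say which of two classifiers she prefers. Hiranandani, Boodaghians, Mehta and Koyejo [1] turned this observation into the problem of *metric elicitation*. They gave procedures with $O(\log(1/\epsilon))$ comparisons for linear and linear-fractional metrics of a binary confusion matrix. Later work treated multiclass [2], group-fair [3], and quadratic and polynomial metrics [4]. Each family received its own procedure and analysis.

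**Elicitable Families:** These results do not say how far the approach extends. Given a new family of metrics, one would like to know whether anything resembling binary search can elicit it, and if not, why. We settle this for semialgebraic families, which include those built from arithmetic operations, roots, absolute values, minima and maxima.

**Example:** A clinic values the accuracy of a screening test and also has an unstated target for the number of referrals. Suppose it subtracts a penalty proportional to the distance from the target. Then logarithmically many comparisons reveal its metric. Suppose instead that it adds a small bonus near the target. Then polynomially many comparisons are necessary. Both families have two parameters, are piecewise linear, and strictly reward correct predictions (Section 6). In the second, one must search for a needle in a haystack. We show that this is the only way for fast elicitation to fail.

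This paper proves the following.

- The query complexity of a family is either $O(\log^{p+1}(1/\epsilon))$ or $\epsilon^{-\Omega(1)}$. The latter holds exactly when there is a one-dimensional obstruction, which we call a *haystack* (Theorem 1). The exponent $p+1$ cannot be lowered below $p$.
- It is decidable which case holds (Theorem 2).
- Every analytic family whose metrics all increase in a common direction needs only $O(\log(1/\epsilon))$ comparisons (Theorem 3).
- The dichotomy extends to pool-based active learning (Corollary 1).

All proofs are in Appendix B. They rest on the standard facts collected in Appendix A.

## 2 Background

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.

Let $\mathcal C$ be a compact convex semialgebraic set of feasible confusion matrices, viewed inside its affine hull $\mathbb R^d$. On any finite sample, with any number of classes or groups, the confusion matrices of randomized classifiers form such a set: a linear image of a product of simplices. One may also take a ball of feasible population confusion matrices, as in [2, 4].

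### 2.1 Types of Performance Metrics

**Definition 1.** A *semialgebraic family* consists of a nonempty compact semialgebraic set $\Theta\subset\mathbb R^p$ and a continuous semialgebraic function $(\theta,C)\mapsto\phi_\theta(C)$ on $\Theta\times\mathcal C$.

Examples include weighted accuracy, $F_\beta$-measures and their weighted macro-averages, worst-class costs, fairness penalties, and ReLU networks with a fixed architecture and bounded weights.

**Assumption 1.** No $\phi_\theta$ is constant on a nonempty open subset of $\mathcal C$.

This assumption is in force throughout. We do not assume smoothness, monotonicity, quasiconcavity or identifiability. All constants may depend on the family and on $\mathcal C$.

### 2.2 Problem Setup

A query is a pair $z=(C,C')\in Z:=\mathcal C^2$. Its *gap* is
$$g(\theta,z)=\phi_\theta(C)-\phi_\theta(C').$$

**Definition 2.** An oracle with parameter $\theta^*$ and noise $\epsilon_\Omega\ge0$ answers $z$ with any $o\in\{-1,1\}$ such that $o\,g(\theta^*,z)\ge-\epsilon_\Omega$.

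This is the feedback noise of [1]. When $\epsilon_\Omega=0$, the oracle has a choice only on exact ties.

Let $D(\theta,\theta')$ be the largest margin by which two metrics disagree:
$$D(\theta,\theta')=\max\Big(\{0\}\cup\big\{\min(|g(\theta,z)|,|g(\theta',z)|):\ g(\theta,z)\,g(\theta',z)<0\big\}\Big).$$
This function is semialgebraic, and it satisfies
$$|D(\theta,y)-D(\theta',y)|\le\max_z|g(\theta,z)-g(\theta',z)|.\tag{1}$$

**Definition 3.** A procedure *elicits the family to accuracy $\epsilon$* if, for every $\theta^*$ and every admissible oracle, it outputs $\hat\theta\in\Theta$ with $D(\theta^*,\hat\theta)<\epsilon$. A randomized procedure must succeed with probability at least $2/3$.

The choice of $D$ is not essential. Let $\operatorname{err}(\theta,\theta')$ be the probability that the two metrics order a uniformly random query oppositely.

**Lemma 1.** There are constants $\nu,b>0$ such that, for all small $\tau$ and $\epsilon$:

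1. For every $\theta$, a uniformly random $z$ has $|g(\theta,z)|\le\tau$ with probability at most $\tau^\nu$.
2. $D<\epsilon$ implies $\operatorname{err}\le2\epsilon^\nu$, and $D\ge\epsilon$ implies $\operatorname{err}\ge\epsilon^{1/\nu}$.
3. If $D(\theta_{i-1},\theta_i)<\epsilon^b$ for $i=1,2,3$, then $D(\theta_0,\theta_3)<\epsilon$.

If $D$ vanishes only when $\theta=\theta'$, it is also polynomially equivalent to $\|\theta-\theta'\|$, by the Łojasiewicz inequality.

## 3 The Space of Metrics

### 3.1 Haystacks

**Definition 4.** A distribution $\mu$ on $\Theta$ is *$(\epsilon,\eta)$-hard* if

- every query $z$ has $\min\big(\mu\{g(\cdot,z)>0\},\ \mu\{g(\cdot,z)<0\}\big)\le\eta$, and
- every $\hat\theta\in\Theta$ has $\mu\{D(\cdot,\hat\theta)<\epsilon\}\le1/2$.

A *haystack* with exponent $c>0$ is a semialgebraic map $(\epsilon,t)\mapsto\gamma_\epsilon(t)\in\Theta$ with the following property. For all small $\epsilon$, the law of $\gamma_\epsilon(t)$, with $t$ uniform on $[0,1]$, is $(\epsilon,\epsilon^c)$-hard. The curves $\gamma_\epsilon$ need not be continuous.

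**Lemma 2.** If an $(\epsilon,\eta)$-hard distribution exists, then eliciting to accuracy $\epsilon$ takes at least $1/(6\eta)$ queries. This holds for randomized procedures and for $\epsilon_\Omega=0$.

The difficulty is the converse. A hard distribution could in principle be high-dimensional, fractal, or only mildly hard, and we must extract a curve from it.

### 3.2 Covering by Multiplicative Boxes

For a finite set $H$ of polynomials and $\rho>0$, define the *box*
$$B_{H,\rho}(w)=\{w':\ |h(w')-h(w)|\le\rho\,|h(w)|\text{ for all }h\in H\}.$$
Polylogarithmically many boxes account for a bounded region at any polynomially small resolution. Our main geometric result says that a semialgebraic family of sets either contains all the boxes of some $H$ or almost entirely misses some curve.

We state it over a field with infinitesimals. For a divisible ordered abelian group $\Gamma$, the *Hahn field* $\mathbb R((\Gamma))$ consists of the formal series $\sum_{\alpha\in\Gamma}c_\alpha\xi^\alpha$ with real coefficients and well-ordered support. It is real closed, and $\xi^\alpha$ is a positive infinitesimal for $\alpha>0$. The *length* of a bounded semialgebraic subset of this field is the total length of its finitely many intervals.

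**Proposition 1.** Let $M\ne\mathbb R$ be a Hahn field. Let $V\subset M^p$ be semialgebraic, and let $(A_z)_{z\in Z}$ be a semialgebraic family of subsets of $M^p$. At least one of the following holds.

1. There are a finite set $H$ of polynomials over $M$ and a real $\rho>0$ such that each box $B_{H,\rho}(w)$ with $w\in V$ lies in some $A_z$.
2. Over some Hahn field $K\supset M$, there is a semialgebraic map $\beta:[0,1]\to V(K)$ such that $\beta^{-1}(A_z)$ has infinitesimal length for every $z\in Z(K)$.

The proof starts from one point none of whose boxes is covered. Automorphisms of the field then move this point along a curve.

## 4 Algorithms

### 4.1 Predicting the Oracle

Our general algorithm keeps a finite set of candidate metrics and predicts the oracle's responses with a small committee.

By fact (F4), there is a constant $J$ with the following property. Every nonempty finite $\mathcal N\subset\Theta$ has a $J$-tuple of members, its *committee*, that estimates the fraction of $\mathcal N$ in each set $\{\pm g(\cdot,z)>\tau\}$ to within $1/20$.

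Let $S=\Theta^J\times(0,1]^2$. For $s=(\vartheta_1,\dots,\vartheta_J,\kappa,\tau)\in S$, put $f_s(z)=1$ if some $z'\in Z$ with $\|z'-z\|\le\kappa$ has $g(\vartheta_j,z')>\tau$ for at least $2J/5$ indices $j$. Otherwise put $f_s(z)=-1$. This prediction is semialgebraic in $(s,z)$.

**Lemma 3.** There is a constant $b'$ such that the following holds for small $\kappa$ and $\tau\le\kappa^{b'}$. If $s$ consists of a committee for $\mathcal N$ together with $\kappa$ and $\tau$, then every $z\in Z$ has a *proxy*: a query $z'$ with $\|z'-z\|\le\kappa$ such that $f_s(z)\,g(\vartheta,z')>\tau$ for at least a third of the $\vartheta\in\mathcal N$.

### 4.2 Verifying the Prediction

Fix a cube $Q\subset\mathbb R^p$ containing the unit neighborhood of $\Theta$. Let $\pi:Q\to\Theta$ send each point to its lexicographically first nearest point in $\Theta$. Define
$$V_{\epsilon,y}=\{w\in Q: D(\pi(w),y)\ge\epsilon\},\qquad A^{s,\delta}_z=\{w\in Q: f_s(z)\,g(\pi(w),z)<-\delta\}.$$
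The first set describes the metrics for which $y$ is a bad output. The second describes those that contradict the prediction at $z$.

Let $\mathrm{Cov}_m(\epsilon,\delta,s)$ be the following first-order statement:

> There are $y\in\Theta$ and a set $H$ of at most $m$ polynomials of degree at most $m$ such that each box $B_{H,1/m}(w)$ with $w\in V_{\epsilon,y}$ lies in some $A_z^{s,\delta}$.

Note that $\mathrm{Cov}_m$ implies $\mathrm{Cov}_{m+1}$.

A property of $(\epsilon,\delta)$ holds *eventually* if, for each sufficiently small $\epsilon>0$, it holds for all sufficiently small $\delta>0$. The family is *$m$-coverable* if "$\mathrm{Cov}_m(\epsilon,\delta,s)$ for all $s\in S$" holds eventually.

**Proposition 2.** A family with no haystack is $m$-coverable for some $m$.

**Lemma 4.** Suppose $\mathrm{Cov}_m(\epsilon,\delta,s)$ holds and $0<r<1/2$. Then there are $y\in\Theta$ and queries $z_1,\dots,z_T$, with $T=O(\log^p(1/r))$, such that every $\theta\in\Theta$ is within $2r$ of some $\theta'\in\Theta$ satisfying
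$$D(\theta',y)<\epsilon\qquad\text{or}\qquad f_s(z_i)\,g(\theta',z_i)<-\delta\ \text{ for some }i.$$
The implied constant depends only on $m$, $p$ and $Q$.

For an $m$-coverable family, (F3) lets us take $\delta\le\epsilon$ to be a fixed power of $\epsilon$ such that $\mathrm{Cov}_m(\epsilon,\delta,s)$ holds for all $s$. Since $g$ is Hölder continuous, we can then choose $\kappa$, $\tau$ and $r$ in turn, each a fixed power of $\epsilon$, so that
$$\begin{aligned}
&|g(\theta,z)-g(\theta,z')|\le\delta/4&&\text{if }\|z-z'\|\le\kappa,\\
&\tau\le\min(\kappa^{b'},\delta/2),\\
&|g(\theta,z)-g(\theta',z)|\le\tau/2&&\text{if }\|\theta-\theta'\|\le2r.
\end{aligned}\tag{2}$$

**Algorithm 1** (General Metric Elicitation).

1. Let $\mathcal N\subset\Theta$ be an $r$-net of size $O(r^{-p})$.
2. Form $s$ from a committee for $\mathcal N$ and the numbers $\kappa,\tau$.
3. Obtain $y$ and $z_1,\dots,z_T$ from Lemma 4.
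4. Query their proxies $z_1',\dots,z_T'$, and let $o_1,\dots,o_T$ be the responses.
5. If $o_i=f_s(z_i)$ for all $i$, output $y$.
6. Otherwise delete each $\vartheta\in\mathcal N$ with $o_i\,g(\vartheta,z_i')<-\tau$ for some $i$, and return to step 2.

### 4.3 Smooth Monotone Metrics

Call the family *smooth monotone* if two conditions hold. First, $\phi$ extends to a semialgebraic real-analytic function near $\Theta\times\mathcal C$. Second, some direction $\mathbf v$ has $\partial_{\mathbf v}\phi_\theta(C)>0$ on all of $\Theta\times\mathcal C$. Typically $\mathbf v$ increases the correct predictions.

Fix an interior point $C_0$ of $\mathcal C$. For $C$ near $C_0$, let $\psi(\theta,C)$ be the number $t$ with $\phi_\theta(C_0+t\mathbf v)=\phi_\theta(C)$. The proof of Theorem 3 supplies finitely many matrices $C_1,\dots,C_n$, independent of $\epsilon$, for the following procedure.

**Algorithm 2** (Smooth Monotone Metric Elicitation). Estimate each $\psi(\theta^*,C_i)$ by binary search on $t$, comparing $C_i$ with $C_0+t\mathbf v$. Output a $\hat\theta\in\Theta$ that minimizes the largest discrepancy between $\psi(\hat\theta,C_i)$ and its estimate.

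## 5 Guarantees

**Theorem 1 (Dichotomy).** For every semialgebraic family satisfying Assumption 1, exactly one of the following holds.

- **(A)** There is no haystack. For some $a>0$ and all small $\epsilon$, a deterministic procedure elicits the family to accuracy $\epsilon$ with $O(\log^{p+1}(1/\epsilon))$ queries, under any noise $\epsilon_\Omega\le\epsilon^a$.
- **(B)** There is a haystack. For some $c>0$ and all small $\epsilon$, every procedure needs at least $\epsilon^{-c}/6$ queries, even if it is randomized and $\epsilon_\Omega=0$.

In particular, rates such as $\exp(\sqrt{\log(1/\epsilon)})$ never occur. Any randomized procedure with $\epsilon^{-o(1)}$ queries can be replaced by one that is polylogarithmic, deterministic and tolerant of noise.

**Theorem 2 (Decidability).** There is an algorithm that decides between (A) and (B), given formulas with rational coefficients for $\mathcal C$, $\Theta$ and $\phi$.

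**Theorem 3.** Algorithm 2 elicits every smooth monotone family to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ queries, under noise $\epsilon_\Omega\le\epsilon^a$ for some $a>0$.

Theorem 3 covers linear, linear-fractional and polynomial metrics with any number of classes. It also covers sums of ratios, such as macro-averaged $F$-measures with unknown class weights and a separate unknown $\beta$ for each class. It requires only that denominators do not vanish and that a common increasing direction exists.

The proofs of Theorems 1 and 2 never use that $g$ is a difference. They therefore apply to ordinary classification as well.

**Corollary 1.** Let $Z$ be a semialgebraic convex body, let $\Theta\subset\mathbb R^p$ be compact and semialgebraic, and let $g:\Theta\times Z\to\mathbb R$ be continuous and semialgebraic. Suppose no $g(\theta,\cdot)$ vanishes on a nonempty open set. Consider realizable pool-based active learning of $\{\operatorname{sign}g(\theta,\cdot)\}$ under the uniform distribution on $Z$, to error $\epsilon$ with probability $2/3$.

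Either $O(\log^{p+1}(1/\epsilon))$ labels from a pool of polynomial size suffice for every target, or $\epsilon^{-\Omega(1)}$ labels are necessary in the worst case, whatever the pool size. For formulas with rational coefficients, it is decidable which case holds.

## 6 Examples

In binary classification, let $u=TP+TN$ and $x=TP-TN$, recentered so that $\mathcal C$ contains a square $|u|,|x|\le3R$. Up to additive constants, $u$ is the accuracy and $x$ is the rate of positive predictions. The first two families below are the clinic's.

**Proposition 3.**

1. The family $u-\lambda|x-a|$, with $|a|\le R$ and $0\le\lambda\le\frac12$, can be elicited with $O(\log(1/\epsilon))$ queries.
2. The family $u+\frac12\max(0,\,h-|x-a|)$, with $|a|\le R$ and $0\le h\le R$, is in case (B).
3. On the cube of points $(u,x)\in[0,1]\times[0,1]^p$, with $\Theta=[0,\frac12]^p$, the family
$$\phi_\theta(u,x)=u+F_\theta(x),\qquad F_\theta(x)=\max\Big(0,\ \min_i\big(\theta_i/2-|x_i-\theta_i|\big)\Big),$$
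has query complexity of order exactly $\log^p(1/\epsilon)$.

Thus monotonicity alone does not imply (A), and the exponent in (A) is optimal to within one.

## 7 Related Work

The closest results are the elicitation procedures of [1–4]. For their families they give explicit dependence on the number of classes, which our theorems do not. They do not characterize the families that can be elicited quickly. Cohen-Addad et al. [5] study comparisons over arbitrary feasible sets, but for linear objectives.

In active learning, Dasgupta's splitting index [6] bounds the label complexity for a fixed distribution, and Lemma 2 is the standard lower bound of that kind. The index does not by itself restrict which growth rates occur. Hanneke and Yang [7] prove a dichotomy in the worst case over distributions, where even planar halfspaces are hard. Wang and Dughmi [8] seek a distribution-free characterization for membership queries, a different problem from ours. The exponential rates in [9, 10] have constants that depend on the target. Here the distribution is fixed and the guarantee is uniform over targets.

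Several ingredients are borrowed. Checking a majority prediction on a short list of queries is the halving scheme of Hegedűs [11]. Algorithm 2 uses the classical device of searching for an indifference point. The basis in the proof of Proposition 1 is a *separated basis* in the sense of Baur [12], and working over maximal valued fields is a familiar technique in model theory [13]. Polylogarithmic decompositions adapted to a given finite list of functions are also known; see, for example, [14]. Proposition 1 differs in that it must find one finite list that serves an infinite family of sets, or else produce a curve.

## 8 Conclusion

A semialgebraic family of metrics can be elicited with polylogarithmically many comparisons exactly when it has no haystack, and this property is decidable. The results concern queries: the constants are not explicit, and we make no claim about running time. It remains open whether $O(\log^p(1/\epsilon))$ queries always suffice in case (A).

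## Appendix A: Standard Facts

Facts (F1) and (F2) can be found in [15, 16].

**(F1) Definability.** Real closed fields have effective quantifier elimination. First-order formulas therefore define semialgebraic sets, sentences over $\mathbb Q$ are decidable, and truth is preserved between a real closed field and any real closed extension.

A semialgebraic family of nonempty sets has a semialgebraic choice function. In a semialgebraic family of subsets of $[0,1]$, the number of intervals is bounded, so length is a semialgebraic function of the parameters.

**(F2) Growth.** A bounded semialgebraic function of $\epsilon>0$ has a limit at $0$. If it is positive, it exceeds some power of $\epsilon$ near $0$. If it tends to $0$, it lies below some positive power of $\epsilon$ near $0$.

Let $F,G$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose $F=0$ implies $G=0$. Then $|G|=O(|F|^\nu)$ for some $\nu>0$ (the Łojasiewicz inequality). In particular, such functions are Hölder continuous.

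**(F3) Two small parameters.** Let $E\subset\mathbb R^2$ be semialgebraic. By (F1), either $E$ or its complement holds eventually. If $E$ does, then by (F2) there is an integer $a\ge1$ such that $E$ contains all $(\epsilon,\delta)$ with $\epsilon$ small and $0<\delta\le\epsilon^a$.

Call a pair $(\epsilon,\delta)$ in a real closed extension $K$ of $\mathbb R$ *generic* if $0<\epsilon<1/n$ and $0<\delta<\epsilon^n$ for all $n$. By transfer, a generic pair lies in $E(K)$ if and only if $E$ holds eventually.

**(F4) Counting.** A list of $n$ polynomials of bounded degree on $\mathbb R^p$ has $O(n^p)$ sign patterns [17]. A semialgebraic family of sets therefore has computably bounded VC dimension. By [18], every finite set has a sample of computably bounded size that approximates all the corresponding fractions to within $1/20$.

Within a fixed ball, the $\rho$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume $O(\rho)$ [19].

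**(F5) Hahn fields.** Every real closed extension $K$ of $M=\mathbb R((\Gamma))$ embeds over $M$ in some $\mathbb R((\Delta))$ with $\Delta\supset\Gamma$ divisible. The case $M=\mathbb R$ is included.

To see this, give $K$ the valuation whose ring is the convex hull of $\mathbb R$. Its residue field is $\mathbb R$. Let $\Delta$ be its value group. Since $K^{>0}$ is multiplicatively a $\mathbb Q$-vector space, the section $\alpha\mapsto\xi^\alpha$ extends from $\Gamma$ to $\Delta$. Both $K$ and $\mathbb R((\Delta))$ are then immediate extensions of the valued field $M(\xi^\Delta)$, and the second is maximal. In residue characteristic zero, maximal immediate extensions are unique up to isomorphism [20]. This gives the embedding.

## Appendix B: Proofs

### Proof of Lemma 1

*Part 1.* Let $\iota(\tau)$ be the supremum, over $\theta$, of the radii of balls contained in $\{z\in Z:|g(\theta,z)|\le\tau\}$. Then $\iota(\tau)\to0$. Otherwise compactness would give a $g(\theta,\cdot)$ that vanishes on a ball, contrary to Assumption 1. By (F2), $\iota(\tau)$ is at most a positive power of $\tau$.

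Each of these sets lies within distance $\iota(\tau)$ of its boundary. By quantifier elimination, that boundary lies in the zero set of a nonzero polynomial of bounded degree. The tube bound in (F4) gives the claim.

*Part 2.* If $D(\theta,\theta')<\epsilon$, then at every disagreement one of the two gaps is below $\epsilon$ in absolute value. Part 1 gives $\operatorname{err}\le2\epsilon^\nu$.

Conversely, suppose $D\ge\epsilon$ is witnessed by $z$. By Hölder continuity, the metrics disagree at all points of $Z$ within distance $\epsilon^{O(1)}$ of $z$. Since $Z$ is a convex body, these points have probability at least $\epsilon^{O(1)}$. Decrease $\nu$ if necessary.

*Part 3.* Ties have probability zero, so $\operatorname{err}$ satisfies the triangle inequality. For a large integer $b$, we get $\operatorname{err}(\theta_0,\theta_3)\le6\epsilon^{b\nu}<\epsilon^{1/\nu}$. Now apply part 2. ∎

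### Proof of Lemma 2

For each $z$, fix a default response $o(z)$ with $\mu\{o(z)g(\cdot,z)<0\}\le\eta$. Draw $\theta^*$ from $\mu$, and let the oracle give the default whenever it is admissible.

A deterministic procedure with $n$ queries sees only defaults, except with probability at most $n\eta$. Its output on that transcript is accurate for at most half of $\mu$. It therefore succeeds with probability at most $1/2+n\eta$. Averaging gives the same bound for randomized procedures, so $n\ge1/(6\eta)$. ∎

### Proof of Proposition 1

Write $M=\mathbb R((\Gamma))$ and suppose that alternative 1 fails.

**Step 1: an uncovered point.** For each finite $H$ and real $\rho>0$, some $w\in V$ satisfies the first-order condition
$$B_{H,\rho}(w)\text{ lies in no }A_z.\tag{3}$$
Enlarging $H$ or decreasing $\rho$ strengthens (3). Hence any finitely many of these conditions can be satisfied together.

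By the compactness theorem and (F5), there are a Hahn field $K=\mathbb R((\Delta))\supset M$ and a point $w\in V(K)$ that satisfies (3) in $K$ for every finite $H$ over $M$ and every real $\rho>0$.

By quantifier elimination, membership of $w'$ in $A_z$ is determined by the signs of finitely many polynomials $P_j(w',z)$ over $M$. Let $\ell$ bound their degrees in $w'$.

**Step 2: a basis adapted to $w$.** For nonzero $a\in K$, let $\operatorname{val}(a)$ be its least exponent. Consider the finite-dimensional $M$-vector space
$$U=\{h(w):\ h\text{ a polynomial over }M,\ \deg h\le\ell\}.$$
Elements whose valuations lie in distinct cosets of $\Gamma$ are linearly independent over $M$. Choose a maximal such list $a_1,\dots,a_n$ in $U$, and put $\alpha_i=\operatorname{val}(a_i)$.

This list spans $U$. To see this, map $a\in U$ to the vector in $M^n$ whose $i$th entry is $\xi^{-\alpha_i}$ times the part of $a$ with exponents in $\alpha_i+\Gamma$. The map is $M$-linear. A nonzero element of its kernel would have its valuation in a new coset, contradicting maximality. So $\dim U\le n$.

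We can therefore choose a basis $H=\{h_1,\dots,h_N\}$ of the polynomials over $M$ of degree at most $\ell$ such that
$$h_i(w)=a_i\quad(i\le n),\qquad h_i(w)=0\quad(i>n).$$
Define
$$X=\{w'\in K^p: h_i(w')=0\text{ for all }i>n\},\qquad Y(w')=\big(h_i(w')/a_i\big)_{i\le n}.$$

**Step 3: moving the point.** The $\alpha_i$ are distinct in the $\mathbb Q$-vector space $\Delta/\Gamma$. Choose a $\mathbb Q$-linear map $\lambda:\Delta\to\mathbb Q$ that vanishes on $\Gamma$ and sends the $\alpha_i$ to distinct integers $\lambda_i$. For real $u>0$, define
$$\sigma_u\Big(\sum c_\alpha\xi^\alpha\Big)=\sum c_\alpha u^{\lambda(\alpha)}\xi^\alpha.$$
This is an ordered-field automorphism of $K$ that fixes $M$. Hence $\sigma_uw\in V(K)\cap X$.

We also have $h_i(\sigma_uw)=\sigma_u(a_i)$ for $i\le n$. Comparing leading terms shows that $Y(\sigma_uw)$ is infinitesimally close to
$$\omega(u):=(u^{\lambda_1},\dots,u^{\lambda_n}).$$

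**Step 4: the curve.** The map $\omega$ is semialgebraic on the whole interval $[1,2]$ of $K$. Fix a positive infinitesimal $\iota$. By semialgebraic choice, there is a semialgebraic map $\beta:[1,2]\to V(K)\cap X$ with
$$\|Y(\beta(u))-\omega(u)\|\le\iota+\inf_{w'\in V(K)\cap X}\|Y(w')-\omega(u)\|.$$
By Step 3, $Y(\beta(u))$ is infinitesimally close to $\omega(u)$ for every real $u\in[1,2]$.

**Step 5: no $A_z$ contains a long arc.** Suppose that $\beta(I)\subset A_z$ for some $z\in Z(K)$ and some interval $I$ of non-infinitesimal length.

On $X$, each $P_j(\cdot,z)$ equals $L_j\circ Y$ for a linear form $L_j$ over $K$. Rescale each nonzero $L_j$ by a positive factor so that its largest coefficient has absolute value $1$. Discarding the infinitesimal parts of the coefficients leaves a nonzero real form $\bar L_j$.

Since the $\lambda_i$ are distinct, $\bar L_j(\omega(u))$ is a nonzero Laurent polynomial in $u$. The interval $I$ contains infinitely many reals, so we can pick a real $u\in I$ at which none of these polynomials vanishes. Every $L_j$ then has constant sign on some ball of positive real radius about $\omega(u)$.

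That ball contains $Y(\beta(u))$. For a small enough real $\rho>0$, it also contains the image under $Y$ of $B_{H,\rho}(\sigma_uw)$. This box lies in $X$, because $h_i(\sigma_uw)=0$ for $i>n$. Thus each $P_j(\cdot,z)$ has the same sign throughout the box as at $\beta(u)$, and so
$$B_{H,\rho}(\sigma_uw)\subset A_z.$$
Applying $\sigma_u^{-1}$ gives $B_{H,\rho}(w)\subset A_{\sigma_u^{-1}z}$, which contradicts (3).

Therefore each $\beta^{-1}(A_z)$ is a finite union of intervals of infinitesimal length. Translating $[1,2]$ to $[0,1]$ gives alternative 2. ∎

### Proof of Lemma 3

Draw $z'$ uniformly from the points of $Z$ within distance $\kappa$ of $z$. By convexity, these points have volume $\Omega(\kappa^{\dim Z})$. If $b'$ is large, Lemma 1 shows that each $\vartheta$ has $|g(\vartheta,z')|\le\tau$ with probability at most $1/10$. Hence there are a point $z'$ and a sign $o$ such that $o\,g(\vartheta,z')>\tau$ on at least $9/20$ of $\mathcal N$.

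If $f_s(z)=-1$, then $o=-1$, since otherwise at least $2/5$ of the committee would have gap above $\tau$ at $z'$. So $z'$ is a proxy.

If $f_s(z)=1$, the witness in the definition of $f_s$ is a proxy, because $2/5-1/20>1/3$. ∎

### Proof of Proposition 2

Suppose the family is not $m$-coverable for any $m$. We construct a haystack.

**Step 1: a prediction that cannot be verified.** By (F3), for each $m$ it eventually holds that some $s$ violates $\mathrm{Cov}_m$. These statements are monotone in $m$. The compactness theorem and (F5) therefore give a Hahn field $M$, a generic pair $(\epsilon,\delta)$ in $M$, and $s\in S(M)$ such that $\mathrm{Cov}_m(\epsilon,\delta,s)$ fails for every $m$. This remains true in every larger Hahn field.

Call a semialgebraic curve $\gamma:[0,1]\to\Theta$ *quiet* if, for every $z$, the set
$$\{t:f_s(z)\,g(\gamma(t),z)<-\delta\}$$
has infinitesimal length. Quietness is preserved in field extensions, because each bound of $1/n$ on these lengths is a first-order statement.

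For any $y\in\Theta(M)$, alternative 1 of Proposition 1 fails for $V_{\epsilon,y}$ and $(A_z^{s,\delta})_z$, since it would imply $\mathrm{Cov}_m$ for large $m$. Composing the curve from alternative 2 with $\pi$ gives the following:

> $(*)$ For every $y\in\Theta(M)$, after enlarging $M$, there is a quiet curve all of whose points satisfy $D(\cdot,y)\ge\epsilon$.

**Step 2: ruling out every output.** We claim that some quiet curve $\gamma$ satisfies
$$\operatorname{length}\{t:D(\gamma(t),\hat\theta)<\epsilon^b\}\le\tfrac12\qquad\text{for all }\hat\theta\in\Theta.\tag{4}$$

Take any quiet curve $\gamma_1$ from $(*)$. If it satisfies (4), we are done. Otherwise there are a point $y$ and a closed interval $I$ of non-infinitesimal length on which $D(\gamma_1(t),y)<\epsilon^b$. Apply $(*)$ to this $y$ to obtain $\gamma_2$.

Let $\gamma$ run through $\gamma_1|_I$ on $[0,\frac12]$ and through $\gamma_2$ on $(\frac12,1]$, reparametrized affinely. The rescaling factors are bounded by real numbers, so $\gamma$ is quiet.

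No $\hat\theta$ is $\epsilon^b$-close to points of both halves. If one were, Lemma 1(3) applied to the chain $y,\gamma_1(t),\hat\theta,\gamma_2(t')$ would give $D(\gamma_2(t'),y)<\epsilon$, contradicting $(*)$. This proves (4).

**Step 3: returning to the reals.** The formula defining $\gamma$ has finitely many parameters. Replacing them by variables $q$ gives a semialgebraic family $(\gamma^q)$ over $\mathbb R$.

Call $q$ *$(\epsilon,\delta,\eta)$-good* if $\gamma^q$ is a map $[0,1]\to\Theta$ that satisfies (4) and, for all $z$,
$$\min\big(\operatorname{length}\{t:g(\gamma^q(t),z)>\delta\},\ \operatorname{length}\{t:g(\gamma^q(t),z)<-\delta\}\big)\le\eta.$$
This is a semialgebraic condition. For each $n$, an $(\epsilon,\delta,1/n)$-good $q$ exists at our generic pair. By (F3), such a $q$ exists eventually over $\mathbb R$.

For small real $\epsilon$, let $\eta(\epsilon)$ be the infimum of those $\eta>0$ for which a good $q$ exists for all small $\delta$. This function is semialgebraic and tends to $0$. By (F2), $\eta(\epsilon)<\epsilon^c$ near $0$ for some rational $c>0$.

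Choose semialgebraically a $q(\epsilon,\delta)$ that is eventually $(\epsilon,\delta,\epsilon^c)$-good, and set
$$\gamma_\epsilon(t)=\lim_{\delta\to0^+}\gamma^{q(\epsilon,\delta)}(t).$$
The limit exists by (F2), lies in $\Theta$, and is semialgebraic in $(\epsilon,t)$.

If $g(\gamma_\epsilon(t),z)>0$, then $g(\gamma^{q(\epsilon,\delta)}(t),z)>\delta$ for all small $\delta$. The analogous statements hold for negative gaps and for the open condition in (4). By Fatou's lemma, the law of $\gamma_\epsilon(t)$ is $(\epsilon^b,\epsilon^c)$-hard. Renaming $\epsilon^b$ as $\epsilon$ gives a haystack with exponent $c/b$. ∎

### Proof of Lemma 4

Take $y$ and $H$ from $\mathrm{Cov}_m$. Discard the zero polynomial and rescale so that $\max_Q|h|=1$ for each $h\in H$. This changes no box. Let $P$ be the product of the polynomials in $H$.

By compactness, $\max_Q|P|$ is at least a positive constant depending only on $m$, $p$ and $Q$. The degree of $P$ is at most $m^2$. Rescaling and equivalence of norms then show that every ball of radius $r$ in $Q$ contains a point where $|P|\ge c_0r^{m^2}$, with $c_0$ another such constant. Each factor of $P$ is at most $1$ in absolute value, so every such ball meets
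$$G=\{w\in Q:\ |h(w)|\ge c_0r^{m^2}\text{ for all }h\in H\}.$$

Partition $G$ by the signs of the polynomials $h\pm(1+1/m)^{-j}$, where $h\in H$ and $j=0,1,\dots$ runs until the threshold falls below $c_0r^{m^2}$. There are $O(\log(1/r))$ such polynomials. By (F4), there are $O(\log^p(1/r))$ classes. If $w$ and $w'$ lie in the same class, then $w'\in B_{H,1/m}(w)$.

For each class that meets $V_{\epsilon,y}$, choose a point of the intersection and a query $z_i$ such that $A^{s,\delta}_{z_i}$ contains that point's box. This set then contains the whole class.

Given $\theta\in\Theta$, take $w\in G$ within distance $r$ of $\theta$, and put $\theta'=\pi(w)$. Then $\|\theta-\theta'\|\le2r$. Either $w\notin V_{\epsilon,y}$, or $w$ lies in some $A^{s,\delta}_{z_i}$. These are the two claimed alternatives. ∎

### Proof of Theorem 1

If there is a haystack, Lemma 2 gives (B). Otherwise the family is $m$-coverable by Proposition 2. Run Algorithm 1 against an oracle with $\epsilon_\Omega\le\tau/2$, which is a polynomially small noise level.

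*Number of queries.* Let $\vartheta^*$ be a net point within distance $r$ of $\theta^*$. By (2), every response $o$ to a query $z'$ satisfies
$$o\,g(\vartheta^*,z')\ge-\epsilon_\Omega-\tau/2\ge-\tau.$$
So $\vartheta^*$ is never deleted. If some $o_i\ne f_s(z_i)$, then Lemma 3 shows that step 6 deletes at least a third of $\mathcal N$. There are therefore $O(\log(1/r))$ rounds, each with $O(\log^p(1/r))$ queries. Since $r$ is a fixed power of $\epsilon$, the total is $O(\log^{p+1}(1/\epsilon))$.

*Accuracy.* In the last round, apply Lemma 4 to $\theta^*$ to obtain $\theta'$. If $f_s(z_i)g(\theta',z_i)<-\delta$ for some $i$, then (2) gives
$$o_i\,g(\theta^*,z_i')<-\delta+\tau/2+\delta/4\le-\tau<-\epsilon_\Omega.$$
This contradicts Definition 2. Hence $D(\theta',y)<\epsilon$, and (1) gives $D(\theta^*,y)<\epsilon+\tau/2<2\epsilon$. Running the algorithm with $\epsilon/2$ proves (A). ∎

### Proof of Theorem 2

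The constant $J$ and a rational cube $Q$ can be computed from the input. Enumerate two lists of sentences over $\mathbb Q$.

- For each $m$: the family is $m$-coverable.
- For each formula with free parameters $q$, and each $n$: some value of $q$ defines a haystack with exponent $1/n$.

Decide these sentences in turn using (F1), alternating between the lists. By Proposition 2, some sentence is true.

A true sentence in the second list gives (B). A true sentence in the first list gives a polylogarithmic procedure, by the proof of Theorem 1. Lemma 2 then excludes a haystack, so (A) holds. ∎

### Proof of Theorem 3

Choose bounded open semialgebraic neighborhoods $O\supset\Theta$ and $W\supset\mathcal C$, with $W$ convex. Take them small enough that $\phi$ is analytic near the closure of $O\times W$ and $\partial_{\mathbf v}\phi$ is bounded below there by a positive constant.

Fix a segment $\{C_0+t\mathbf v:|t|\le t_0\}\subset\mathcal C$. For a small ball $U\subset\mathcal C$ about $C_0$, the function $\psi:O\times U\to(-t_0,t_0)$ is well defined and semialgebraic. It is analytic by the implicit function theorem.

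The ring of semialgebraic analytic functions on $O^2$ is Noetherian [15, §8.7]. Hence there are $C_1,\dots,C_n\in U$ such that
$$E(\theta,\theta'):=\max_i|\psi(\theta,C_i)-\psi(\theta',C_i)|$$
vanishes only if $\psi(\theta,\cdot)=\psi(\theta',\cdot)$ on all of $U$.

We claim that $E(\theta,\theta')=0$ implies $D(\theta,\theta')=0$. If $E$ vanishes, the gradients of $\phi_\theta$ and $\phi_{\theta'}$ are parallel on $U$, and by analyticity on all of $W$. Near each point of $W$ we can therefore write $\phi_{\theta'}=G\circ\phi_\theta$ for an analytic germ $G$. We have $G'>0$, since both metrics increase along $\mathbf v$.

Along the segment between any $C,C'\in\mathcal C$, these germs continue one another along a path in $\mathbb R$. Analytic continuation within the real line is single-valued, so they form one strictly increasing function on the image of that path. Thus the two metrics order $C$ and $C'$ in the same way, which proves the claim.

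By (F2), $D=O(E^{\nu'})$ on $\Theta^2$ for some $\nu'>0$. Since $\partial_{\mathbf v}\phi$ is bounded below, $k$ bisection steps estimate $\psi(\theta^*,C_i)$ to within $O(2^{-k}+\epsilon_\Omega)$. The output therefore has $E(\theta^*,\hat\theta)=O(2^{-k}+\epsilon_\Omega)$. Taking $k=O(\log(1/\epsilon))$ and $a>1/\nu'$ completes the proof. ∎

### Proof of Corollary 1

The proofs of Theorems 1 and 2 use only the properties of $(\Theta,Z,g)$ listed in the corollary. By Lemma 1, classification error and $D$ are polynomially equivalent.

In case (A), a pool of polynomial size is, with probability at least $2/3$, dense in $Z$ at any prescribed polynomially small scale. Answer each query with the label of its nearest pool point. By Hölder continuity, this is an oracle with noise at most $\epsilon^a$.

In case (B), the pool almost surely contains no zero of $g(\theta^*,\cdot)$. A pool-based learner is thus a randomized query procedure that is unaffected by how ties are broken. Replacing its output by a nearest member of the class at most doubles its error. The lower bound in (B) now applies. ∎

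### Proof of Proposition 3

Both lower bounds use the following observation. Suppose $n\ge2$ metrics have pairwise $D\ge\epsilon$, and on each query all but two of them have the same gap. By Lemma 1(3), their uniform distribution is $(\epsilon^b,2/n)$-hard. By Lemma 2, accuracy $\epsilon^b$ requires at least $n/12$ queries.

*Part 1.* Binary search in $u$ measures the differences between the penalties at $x=-2R,-R,R$ to within $\epsilon$. These differences determine $\lambda$ and $\lambda a$ to within $O(\epsilon)$. Any parameters consistent with the measurements therefore give the function $|\lambda x-\lambda a|$ to within $O(\epsilon)$. Now apply (1).

*Part 2.* Fix a small $h$ and choose $\Omega(1/h)$ values of $a$ whose bonuses have disjoint supports. A query meets at most two of these supports.

On the pair $(u,x)=(0,a)$ and $(h/4,3R)$, the metric with target $a$ has gap $h/4$, while all the others have gap $-h/4$. The observation with $\epsilon=h/4$ gives a polynomial lower bound. By Theorem 1, the family is in case (B).

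*Part 3, lower bound.* Let each $\theta_i$ range over the numbers $4^{-j}\ge4\epsilon$ with $j\ge1$. This gives order $\log^p(1/\epsilon)$ functions $F_\theta$ with disjoint supports and heights at least $2\epsilon$.

On the pair $(0,\theta)$ and $(\epsilon,0)$, the metric with parameter $\theta$ has gap at least $\epsilon$, while all the others have gap $-\epsilon$. The observation gives the lower bound.

*Part 3, upper bound.* Comparing $(0,x)$ with $(\epsilon,0)$ tests $F_{\theta^*}(x)$ against $\epsilon$. Test every $x$ whose coordinates are powers of $1.1$ in $[\epsilon,1]$. This takes $O(\log^p(1/\epsilon))$ queries.

If $\min_i\theta_i^*\ge3\epsilon$, some tested point has $F_{\theta^*}(x)>\epsilon$. So if all tests are negative, then $F_{\theta^*}\le1.5\epsilon$ everywhere, and $\hat\theta=0$ has error $O(\epsilon)$.

If some test is positive, that point lies in the interior of the rectangle $\{F_{\theta^*}\ge\epsilon/2\}$. Binary search along each coordinate direction from this point locates the face $x_i=3\theta_i^*/2-\epsilon/2$. This determines $\theta^*$ to within $O(\epsilon)$ using $O(p\log(1/\epsilon))$ further queries. ∎
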